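# Mixed unimodular matrices: when scenario-based cuts give the convex hull of two-stage stochastic mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-based cuts are known to convexify two-stage stochastic mixed integer programs with certain special structures. We determine exactly when they do so for a pure integer first stage and linear recourse. Let $T$ and $V$ be the rational coefficient matrices of the integer and the continuous variables. Eliminate the continuous variables along every minimal dependency among the rows of $V$, and scale the resulting rows to primitive integer vectors. We call $(T,V)$ *mixed unimodular* if these vectors form a unimodular set. We prove that the convex hull of the extensive formulation equals the intersection of the single-scenario convex hulls, for all numbers of scenarios and all right-hand sides, if and only if $(T,V)$ is mixed unimodular. This extends the Hoffman–Kruskal theorem to continuous variables and fractional right-hand sides. We then show that mixed unimodularity can be recognized in polynomial time. Mixed integer linear programs with this property can be solved with a number of arithmetic operations polynomial in the size of the matrix alone. Finally, for mixed integer recourse built from mixed unimodular blocks, we characterize when blockwise cuts make second-stage integrality redundant for all right-hand sides and all repetitions of the blocks.

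**Keywords** Two-stage stochastic mixed integer program · Scenario-based cutting planes · (Partial) convex hull · Total unimodularity · Polyhedral conic mixed integer set

## 1 Introduction

We study two-stage stochastic programs of the form

$$\min\Big\{d\cdot x+\sum_{\omega=1}^N p_\omega\,c_\omega\cdot z_\omega:\ Tx+Vz_\omega\ge h_\omega,\ \ \omega=1,\dots,N,\ \ x\in\mathbb Z^n\Big\},\tag{1}$$

where $T\in\mathbb Q^{m\times n}$, $V\in\mathbb Q^{m\times k}$ and $h_\omega\in\mathbb R^m$. First-stage constraints are rows in which $V$ vanishes. Integer second-stage variables are added in Sect. 1.2. Denote the feasible set of the extensive formulation (1) by $S(h_1,\dots,h_N)$. In particular,

$$S(h)=\{(x,z)\in\mathbb Z^n\times\mathbb R^k:\ Tx+Vz\ge h\}.$$

A *scenario-based cut* is an inequality valid for one set $S(h_\omega)$. These cuts describe the convex hull of the extensive formulation when

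$$\operatorname{conv}S(h_1,\dots,h_N)=\{(x,z_1,\dots,z_N):\ (x,z_\omega)\in\operatorname{conv}S(h_\omega)\text{ for all }\omega\}.\tag{2}$$

Bansal and Zhang [4], building on [3, 18, 21], prove convexification results for several structures involving totally unimodular (TU) matrices. We identify the property behind such results.

**Definition 1** A *circuit* is a nonzero solution $u$ of $V^\top u=0$ with inclusion-minimal support. The *eliminant* $R$ of $(T,V)$ is the set of primitive integer vectors, of both signs, that are parallel to a nonzero vector $T^\top u$ with $u$ a circuit. A set of integer vectors is *unimodular* if, for all linearly independent members $r_1,\dots,r_s$ and all $\beta\in\mathbb Z^s$, the system $r_i\cdot x=\beta_i$ has an integer solution. The pair $(T,V)$ is *mixed unimodular* if its eliminant is unimodular.

Our main result (Theorem 2) is that **(2) holds for all $N$ and all right-hand sides if and only if $(T,V)$ is mixed unimodular.** The following examples show the scope of the condition.

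- (a) Without continuous variables, $R$ consists of the rows of $T$, scaled to be primitive. This is the condition of Hoffman and Kruskal [17].
- (b) For the polyhedral conic constraints $|e_i\cdot x-h_i|\le z_i$ and $Wx\ge b$ of [4], $R$ consists of the vectors $e_i$ and the rows of $W$, scaled in the same way.
- (c) Let $[T\ V]$ be TU with at most two nonzeros per row. After sign changes, each row is an arc of a graph on the variables and a root. The circuits are the cycles of the graph obtained by merging the root with the integer variables. So $R$ consists of signed unit vectors and differences of two unit vectors, and it is unimodular.
- (d) If several systems share only integer variables, the eliminant of the combined system is the union of their eliminants. Thus blocks of any size and any type can be combined as long as this union is unimodular.

Total unimodularity of $[T\ V]$ is neither necessary nor sufficient. Every pair with $n=1$ is mixed unimodular. The TU rows $z$, $z+x_1$, $z+x_2$, $z+x_1+x_2$ are not, since their eliminant contains $(1,1)$ and $(1,-1)$.

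### 1.1 Deterministic mixed integer sets

We obtain mixed integer counterparts of the three basic facts about TU matrices.

- *Convex hull* (Theorem 1). For a mixed unimodular pair, the slice of $\operatorname{conv}S(h)$ at any $x$ is an average of slices at nearby integer points. The points and weights depend only on $x$ and $R$, and not on $h$.
- *Recognition* (Theorem 4). Mixed unimodularity of a rational pair can be decided in deterministic polynomial time, although there may be exponentially many circuits.
- *Optimization* (Theorem 5). For a mixed unimodular pair and rational data, a linear function can be minimized over $S(h)$ in polynomial time. The number of arithmetic operations, including rounding, is bounded independently of $h$ and the costs.

### 1.2 Stochastic and distributionally robust programs with mixed integer recourse

We also consider recourse functions

$$\mathcal Q_\omega(x)=\min\Big\{g_\omega\cdot y+\sum_{j\in J}c^j_\omega\cdot z^j:\ T^jx+W^jy+V^jz^j\ge h^j_\omega,\ j\in J,\ \ y\in\mathbb Z^q\Big\}.\tag{3}$$

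Following [4], a *partial convex hull* of a mixed integer set $\mathcal P$ is a set between $\mathcal P$ and $\operatorname{conv}\mathcal P$ that has fewer integrality constraints. Assuming that each block $j$ is mixed unimodular in $(x,y)$, Theorem 3 characterizes when blockwise cuts always allow the integrality of $y$ to be dropped. This contains the four structures of [4] only as far as they are polyhedral, that is, their results for $p=1$. We do not treat nonpolyhedral norms.

### 1.3 Organization of this paper

Section 2 discusses earlier work. Section 3 describes the convex hull of one mixed unimodular set, and Sect. 4 proves the characterization of (2). Section 5 treats mixed integer recourse. Section 6 gives the algorithms, and Sect. 7 concludes. A matroid subroutine is deferred to Appendix A.

## 2 Literature review

### 2.1 Literature on scenario-based cuts

The right side of (2) is the set over which the Lagrangian dual of Carøe and Schultz [7] optimizes. Kong et al. [19] study when the whole extensive formulation is TU. Kim and Mehrotra [18] and Bansal et al. [3] convexify structured second stages by cuts added in advance. Bansal and Zhang [4] do so with the conic mixed integer rounding (MIR) cuts of Atamtürk and Narayanan [1]. For pure integer recourse with an arbitrary matrix, Eisenbrand and Rothvoss [11] and Ligthart [20] obtain convexity after restricting the right-hand side to a residue class.

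### 2.2 Literature on deterministic mixed integer sets

Günlük and Pochet [16] describe the mixing set, and Miller and Wolsey [21] describe intersections of mixing sets with certain TU constraints. Conforti et al. [8] give an extended formulation, possibly of exponential size, for class (c). They also prove that mixed integer feasibility is NP-complete for general TU matrices.

The closest result to ours is that of Zambelli [29], who solves class (c) in strongly polynomial time by L-convex minimization [22]. For that class, Theorem 1 amounts to the Lovász extension of an L-convex function. Theorem 5 extends strong polynomiality to all mixed unimodular $\{0,\pm1\}$ matrices, though without the explicit running time of [29].

Unimodular sets underlie the discrete convexity of Danilov and Koshevoy [10] and the demand types of Baldwin and Klemperer [2]. The cells used below are those of a lattice dicing [12]. Lemma 1 is the conformal decomposition argument familiar from network flows [14], and Lemma 4 is an uncrossing argument. The main new steps are Lemmas 2 and 3, which handle cells that are not simplices, and the recognition algorithm.

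## 3 Convex hull for deterministic mixed unimodular sets

We first recall two standard facts.

**Proposition 1** ([24]) *Every solution $u$ of $V^\top u=0$ is a sum of circuits whose nonzero entries all have the same sign as the corresponding entries of $u$.*

**Proposition 2** ([17, 25]) *If $R$ is unimodular, a polyhedron defined by inequalities $r\cdot w\ge\beta$ with $r\in R$ and $\beta\in\mathbb Z$ is the convex hull of its integer points.*

Throughout this section $(T,V)$ is mixed unimodular with eliminant $R$. Extend a maximal independent subset of $R$ to a basis of $\mathbb Z^n$, and add the new vectors and their negatives to $R$. The resulting set $\bar R$ is unimodular and spans $\mathbb R^n$. In the coordinates of this basis it is the set of rows of a TU matrix containing the identity.

A *cell* is a nonempty set $\{w:\beta_r\le r\cdot w\le\beta'_r,\ r\in R\}$ with integers $\beta_r\le\beta'_r\le\beta_r+1$. The smallest cell containing $x\in\mathbb R^n$ is

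$$C(x)=\{w:\ \lfloor r\cdot x\rfloor\le r\cdot w\le\lceil r\cdot x\rceil,\ r\in R\}.$$

A *rounding* of $x$ is a finitely supported probability distribution on $C(x)\cap\mathbb Z^n$ with mean $x$. Roundings exist by Proposition 2. Any finitely supported distribution on the integer points of a cell is a rounding of its mean. Cells and roundings for $\bar R$ are defined in the same way, and a rounding for $\bar R$ is also one for $R$.

Put $P_h(x)=\{z:Vz\ge h-Tx\}$. Sums weighted by a distribution run over its support.

**Theorem 1** *Let $(T,V)$ be mixed unimodular. For every $x\in\mathbb R^n$, every rounding $\mu$ of $x$ and every $h\in\mathbb R^m$,*

$$\{z:(x,z)\in\operatorname{conv}S(h)\}=\sum_v\mu(v)P_h(v).\tag{4}$$

For the proof, fix $h$ and a vector $c$ in $\mathcal C=\{V^\top\pi:\pi\ge0\}$. Let

$$Q_c(x)=\min\{c\cdot z:z\in P_h(x)\}\in\mathbb R\cup\{+\infty\}.$$

For $M$ so large that $D=\{\pi:V^\top\pi=c,\ 0\le\pi\le M\mathbf 1\}$ is nonempty, define

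$$F(x)=\max_{\pi\in D}\ \pi\cdot(h-Tx).$$

By linear programming duality, $F$ increases pointwise to $Q_c$ as $M\to\infty$.

**Lemma 1** *If $(r\cdot g)(r\cdot g')\ge0$ for all $r\in R$, then*

$$F(x+g)+F(x+g')\le F(x)+F(x+g+g').$$

*Proof* Let $\pi$ and $\pi'$ attain $F(x+g)$ and $F(x+g')$. Write $\pi-\pi'=\sum_ju^j$ as in Proposition 1, and put $\ell_j=-T^\top u^j$. Each $\ell_j$ is zero or parallel to a vector of $R$, so $\ell_j\cdot g$ and $\ell_j\cdot g'$ do not have opposite signs.

Let $I=\{j:\ell_j\cdot(g+g')>0\}$ and $U=\sum_{j\in I}u^j$. The vectors $\pi'+U$ and $\pi-U$ lie coordinatewise between $\pi$ and $\pi'$, so they belong to $D$. Using them at $x+g+g'$ and at $x$, respectively, gives

$$F(x+g+g')+F(x)-F(x+g)-F(x+g')\ \ge\ \sum_{j\in I}\ell_j\cdot g'-\sum_{j\notin I}\ell_j\cdot g\ \ge\ 0.\qquad\square$$

A point may have many roundings, and we must show that they all give $F$ the same mean. We begin with translates of support functions.

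**Lemma 2** *Let $G\subset\mathbb R^n$ be a polytope whose edges are parallel to vectors of $R$, and let $\sigma_G(w)=\max_{a\in G}a\cdot w$. If $\mu$ and $\mu'$ are roundings of the same point $x$, then*

$$\psi(t):=\sum_v\big(\mu(v)-\mu'(v)\big)\,\sigma_G(v-t)=0\qquad\text{for all }t\in\mathbb R^n.$$

*Proof* We first show that $\sigma_G$ is linear on any convex set $B$ on which no $r\in R$ takes both a positive and a negative value. Take $w_0$ in the relative interior of $B$ and a vertex $a$ of $G$ maximizing $a\cdot w_0$. For each neighboring vertex $a'$, the linear function $w\mapsto(a-a')\cdot w$ is nonnegative at $w_0$ and does not change sign on $B$. It is therefore nonnegative on $B$, and $a$ is a maximizer throughout $B$.

If $t$ is integral, this applies to $B=C(x)-t$. Since $\mu$ and $\mu'$ have the same mean, $\psi(t)=0$.

Now let $t_0$ be arbitrary. For each integral $v$, the same fact applies to $B=v-C(t_0)$. Hence $\psi$ is affine on $C(t_0)$. By Proposition 2, $t_0$ is a convex combination of integer points of $C(t_0)$, and $\psi$ vanishes at those points. $\square$

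**Lemma 3** *All roundings $\mu$ of a given point have the same value of $\sum_v\mu(v)F(v)$.*

*Proof* Let $\Pi=\{-T^\top\pi:\pi\in D\}$, and for $a\in\Pi$ let $\beta(a)=\max\{h\cdot\pi:\pi\in D,\ -T^\top\pi=a\}$. The function $\beta$ is concave and piecewise affine, and

$$F(x)=\max_{a\in\Pi}\,\big(a\cdot x+\beta(a)\big).$$

Let $G(t)$ be the set of maximizers at $x=t$, and let $\mathcal G=\{G(t):t\in\mathbb R^n\}$. We need three properties of this family.

- Each $G(t)$ is the image of a face of $D$, so $\mathcal G$ is finite. Each edge of $D$ is parallel to a circuit, because the coordinates strictly between their bounds support only a one-dimensional space of solutions of $V^\top u=0$. Hence the edges of $G(t)$ are parallel to vectors of $R$.
- The family covers $\Pi$, since $\beta$ has a supergradient at every point.
- A nonempty intersection of sets $G(t_i)$ equals $G(\bar t)$, where $\bar t$ is the average of the $t_i$.

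By inclusion–exclusion, there are integers $\varepsilon_G$ with $\mathbf 1_\Pi=\sum_{G\in\mathcal G}\varepsilon_G\mathbf 1_G$. Put $F_G(x)=\max_{a\in G}(a\cdot x+\beta(a))$.

Fix $x$ and $\lambda\in\mathbb R$, and multiply the identity by the indicator of the polytope $\{a\in\Pi:a\cdot x+\beta(a)\ge\lambda\}$. Apply the Euler characteristic, the linear functional that equals 1 on the indicator of every nonempty polytope [5, Sect. I.7]. This gives

$$\mathbf 1[F(x)\ge\lambda]=\sum_G\varepsilon_G\,\mathbf 1[F_G(x)\ge\lambda].$$

For very negative $\lambda$ we get $\sum_G\varepsilon_G=1$. Integrating over $\lambda$ then gives $F=\sum_G\varepsilon_GF_G$.

On $G=G(t)$ we have $\beta(a)=F(t)-a\cdot t$, so $F_G(x)=F(t)+\sigma_G(x-t)$. Lemma 2 applies to each term. $\square$

**Lemma 4** *Let $\nu$ be a finitely supported distribution on $\mathbb Z^n$ with mean $x$, and let $\mu$ be a rounding of $x$. Then $\sum_v\mu(v)F(v)\le\sum_v\nu(v)F(v)$.*

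*Proof* Choose $L$ so that the finite set $Z=\{v\in\mathbb Z^n:|r\cdot v|\le L,\ r\in\bar R\}$ contains the support of $\nu$. Among the distributions on $Z$ with mean $x$, take those that minimize the mean of $F$. Among these, let $\nu^*$ minimize the mean of $\Phi(v)=\sum_{r\in\bar R}(r\cdot v)^2$.

Suppose that the support of $\nu^*$ contains $v$ and $v'$ with $|r_0\cdot(v'-v)|\ge2$ for some $r_0\in\bar R$. By Proposition 2, the $\bar R$-cell of $(v'-v)/2$ contains an integer point $g$. Put $g'=v'-v-g$. For every $r\in\bar R$, the numbers $r\cdot g$ and $r\cdot g'$ are the floor and ceiling of $r\cdot(v'-v)/2$ in some order. Their product is nonnegative, and it is positive for $r_0$. Also $v+g,\ v+g'\in Z$.

Move a small mass $\epsilon$ from $v$ to $v+g$ and from $v'$ to $v+g'$. The mean remains $x$, and by Lemma 1 the mean of $F$ does not increase. The mean of $\Phi$ decreases by $2\epsilon\sum_r(r\cdot g)(r\cdot g')>0$, a contradiction.

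Thus each $r$ takes at most two values on the support of $\nu^*$, and they are consecutive integers. So $\nu^*$ is a rounding of $x$, and Lemma 3 completes the proof. $\square$

*Proof of Theorem 1* The inclusion $\supseteq$ is clear. Conversely, let $(x,z)\in\operatorname{conv}S(h)$. Then $z\in\sum_v\nu(v)P_h(v)$ for some distribution $\nu$ with mean $x$. Letting $M\to\infty$ in Lemma 4 gives

$$\sum_v\mu(v)Q_c(v)\le\sum_v\nu(v)Q_c(v)\le c\cdot z\qquad\text{for all }c\in\mathcal C.$$

Taking $c=0$ shows that $P_h(v)\neq\emptyset$ on the support of $\mu$. The right side of (4) is therefore a nonempty polyhedron. The minimum of a linear function $c$ over it is $\sum_v\mu(v)Q_c(v)$ if $c\in\mathcal C$, and $-\infty$ otherwise. Hence it contains $z$. $\square$

Theorem 1 yields a complete family of cuts. Suppose that the linear relaxation of $S(h)$ is feasible, and let $\beta_r$ be the infimum of $r\cdot x$ over it. Define

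$$K=\{x:\ r\cdot x\ge\lceil\beta_r\rceil\text{ for all }r\in\bar R\text{ with }\beta_r>-\infty\}.$$

By Farkas' lemma and Proposition 1, the projection of the relaxation onto $x$ is defined by inequalities with normals in $R$. Hence $K\cap\mathbb Z^n=\{v\in\mathbb Z^n:P_h(v)\ne\emptyset\}$. By Proposition 2, $K$ is the projection of $\operatorname{conv}S(h)$.

Call an $\bar R$-cell $C\subseteq K$ *full* if $\dim C=\dim K$. Every $x\in K$ lies in a full cell. To find one, start from $K$ and, for each $r\in\bar R$ in turn, intersect with a slab $\beta\le r\cdot w\le\beta+1$, $\beta\in\mathbb Z$, that contains $x$ and does not lower the dimension. Such a slab exists because the one or two slabs containing $x$ cover a neighborhood of $x$.

**Corollary 1** *Let $(T,V)$ be mixed unimodular and $S(h)\neq\emptyset$. For each $c\in\mathcal C$ and each full cell $C$, some affine function $\ell_{c,C}$ agrees with $Q_c$ at the vertices of $C$. Moreover, $\operatorname{conv}S(h)$ is described by $x\in K$ and the cuts $c\cdot z\ge\ell_{c,C}(x)$.*

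*Proof* Let $\hat Q_c(x)=\min\{c\cdot z:(x,z)\in\operatorname{conv}S(h)\}$, a convex function. By (4), it is finite on $K$, equals $Q_c$ at integer points, and is affine on each cell contained in $K$. Its affine piece on a full cell is therefore a lower bound on all of $K$. The full cells cover $K$, so the cuts imply $c\cdot z\ge\hat Q_c(x)$ for all $c\in\mathcal C$. These inequalities define the slice (4). $\square$

For $|x-h|\le z$ and the cell $[\lfloor h\rfloor,\lfloor h\rfloor+1]$, this cut is the conic MIR inequality of [1].

## 4 Scenario-based cuts for the extensive formulation

We now show that mixed unimodularity is also necessary.

**Theorem 2** *For rational matrices $T$ and $V$, the following are equivalent.*

1. *$(T,V)$ is mixed unimodular.*
2. *For every $x\in\mathbb R^n$ there is one finitely supported distribution $\mu$ on $\mathbb Z^n$ with mean $x$ such that (4) holds for all $h$.*
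3. *Identity (2) holds for all $N$ and all $h_1,\dots,h_N\in\mathbb R^m$.*
4. *Identity (2) holds for all $N\le n$ and all $h_1,\dots,h_N\in\mathbb Q^m$.*

The proof uses the following construction, which is valid for every rational pair.

**Lemma 5** *Let $r$ belong to the eliminant, and suppose that $r\cdot x^*=\beta\in\mathbb Z$. There are a rational $h$, a set $I$ of rows and a point $(x^*,z^*)\in\operatorname{conv}S(h)$ at which the rows in $I$ are tight. Moreover, every point at which these rows are tight satisfies $r\cdot x=\beta$.*

*Proof* Take a circuit $u$ with $T^\top u=r$, let $I$ be its support, and choose a rational $h_I$ with $u_I\cdot h_I=\beta$. Up to scaling, $u$ is the only dependency among the rows of $V_I$. Hence $V_Iz=h_I-T_Ix$ is solvable exactly when $r\cdot x=\beta$.

Since $r$ is primitive, $x^*$ is a convex combination $\sum_v\lambda_vv$ of integer points of this hyperplane. For each of them choose a solution $z_v$. Make the remaining entries of $h$ so small that every $(v,z_v)$ lies in $S(h)$, and put $z^*=\sum_v\lambda_vz_v$. $\square$

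*Proof of Theorem 2* Theorem 1 gives 1 ⇒ 2, and 3 ⇒ 4 is trivial.

For 2 ⇒ 3, the inclusion $\subseteq$ in (2) is clear. Take a point in the right side of (2). By (4), $z_\omega=\sum_v\mu(v)z_{\omega,v}$ with $(v,z_{\omega,v})\in S(h_\omega)$, and $\mu$ is the same for every $\omega$. The point is therefore the $\mu$-average of the feasible points $(v,z_{1,v},\dots,z_{N,v})$.

For 4 ⇒ 1, suppose that $r_1,\dots,r_N\in R$ are independent and that the system $r_\omega\cdot x=\beta_\omega$, with $\beta$ integral, has no integer solution. Then $N\le n$, and there is a real solution $x^*$. Lemma 5 gives $h_\omega$, $I_\omega$ and $z^*_\omega$ for each $\omega$, and $(x^*,z_1^*,\dots,z_N^*)$ lies in the right side of (2). If it were a convex combination of feasible points, each of them would be tight on all the rows $I_\omega$. Its $x$-part would then be an integer solution of the system, a contradiction. $\square$

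## 5 Partial convex hull for structured mixed integer recourse

For the blocks in (3), which have rational matrices, put

$$S^j(h)=\{(x,y,z):\ T^jx+W^jy+V^jz\ge h,\ \ x\in\mathbb Z^n,\ y\in\mathbb Z^q\}.$$

Let $R^j$ be the eliminant of $([T^j\ W^j],V^j)$. Let $R_y$ be the set of nonzero $y$-parts of the vectors in $\bigcup_jR^j$, without rescaling.

**Theorem 3** *Suppose that every pair $([T^j\ W^j],V^j)$ is mixed unimodular. Then $R_y$ is unimodular if and only if the following holds. For every list $j_1,\dots,j_s$ of blocks, repetitions allowed, all right-hand sides $h^1,\dots,h^s$ and every $\bar x\in\mathbb Z^n$,*

$$\begin{aligned}&\operatorname{conv}\{(y,z^1,\dots,z^s):(\bar x,y,z^i)\in S^{j_i}(h^i)\text{ for all }i\}\\&\qquad=\{(y,z^1,\dots,z^s):(\bar x,y,z^i)\in\operatorname{conv}S^{j_i}(h^i)\text{ for all }i\}.\end{aligned}\tag{5}$$

*Proof* Let $R_y$ be unimodular. The inclusion $\subseteq$ is clear. Take a point in the right side of (5), and let $\mu$ be a rounding of $y$ for $R_y$. For $(r_x,r_y)\in R^j$, the number $r_x\cdot\bar x$ is an integer. Therefore the distribution of $(\bar x,v)$, with $v$ drawn from $\mu$, is a rounding of $(\bar x,y)$ for every block at once. Theorem 1 writes each $z^i$ as a $\mu$-average of points feasible at $(\bar x,v)$. This proves (5).

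Conversely, suppose that the vectors $(r^i_x,r^i_y)\in R^{j_i}$ have independent $y$-parts and that $r_y^i\cdot y=\beta_i$, with $\beta$ integral, has no integer solution. Let $y^*$ be a real solution. Apply Lemma 5 to each of these vectors at the point $(0,y^*)$. As in Theorem 2, the resulting point violates (5) with $\bar x=0$. $\square$

**Corollary 2** *Suppose that all blocks of (3) are mixed unimodular and that $R_y$ is unimodular. In every scenario, replace each block by its convex hull and drop the integrality of $y$. The result is a partial convex hull of the extensive formulation, and $\mathcal Q_\omega(x)$ is unchanged for integral $x$. In particular, the expected recourse cost and its worst case over any set of distributions are unchanged.*

*Proof* Fix an integral $x$ and apply (5) to each scenario. A product of convex hulls is the convex hull of the product. $\square$

For the $\ell_1$-norm model of [4] we obtain an exact criterion.

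**Corollary 3** *Consider the second stage $Wy\ge b-Tx$, $|e_i\cdot y+f_i\cdot x-h_i|\le z_i$, $y\in\mathbb Z^q$. Assume that $T$ and the $f_i$ are integral, and that the $e_i$ and the rows of $W$ are primitive integer vectors. Rounding up $b$ and adding one conic MIR cut for each $i$ gives its convex hull, for all integral $x$ and all real $b,h$, if and only if the $e_i$ and the rows of $W$ form a unimodular set.*

*Proof* Treat each constraint as a block. Its eliminant is a single pair of opposite vectors, and the stated cuts give its convex hull. Theorem 3 proves sufficiency.

For necessity, choose independent vectors from this set and integers $\beta$ for which there is a real solution $y^*$ but no integer solution. Put the entries of $\beta$ in the corresponding positions of $b$ and $h$. Make the other entries of $b$ very negative integers and the other entries of $h$ zero, and let $x=0$. All cuts are then redundant, so $y^*$ with $z_i=|e_i\cdot y^*-h_i|$ satisfies them. This point lies on a face that contains no point with integral $y$. $\square$

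## 6 Computational complexity

### 6.1 Recognition of mixed unimodular matrices

We cannot list the circuits. Instead we use the following test, which is proved in Appendix A.

**Lemma 6** *Given rational $T,V$ and three integer points, one can find in polynomial time a vector of the eliminant that takes three distinct values on these points, or decide that none exists.*

**Theorem 4** *One can decide in deterministic polynomial time whether a rational pair $(T,V)$ is mixed unimodular, and compute its eliminant if it is.*

*Proof* The fundamental circuits with respect to a row basis of $V$ span the solutions of $V^\top u=0$. From them choose $r_1,\dots,r_\rho\in R$ that form a basis of the span of $R$. Use the Hermite normal form to test whether this set is unimodular, and reject if it is not. Otherwise change the integer coordinates so that $r_i$ is the unit vector $\mathbf e_i$. The remaining coordinates vanish on $R$ and can be deleted. We may thus assume that $R$ contains $R'=\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Now $R$ is unimodular exactly when it is the set of rows of a TU matrix.

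We maintain a TU set $R'\subseteq R$ and show how to find a vector $s\in R\setminus R'$ whenever one exists. We then add $\pm s$ to $R'$ and reject if the new set is not TU, which can be tested in polynomial time [25, 26]. A TU matrix with $n$ columns has at most $n^2+n+1$ distinct rows by Heller's theorem [25]. So there are $O(n^2)$ rounds.

Let $p=(4^{-1},\dots,4^{-n})$. For every nonzero $w\in\{0,\pm1,\pm2\}^n$ we have $0<|w\cdot p|<1$. Fix $j$, and consider the points of the line $p+\lambda\mathbf e_j$ at which some $r\in R'$ has an integer value. By the choice of $p$, exactly one pair $\pm r$ has an integer value at each such point. List those with $0<\lambda<1$ in order as $p_1,\dots,p_L$, where $1\le L\le|R'|$. The next such point is $p_{L+1}=p_1+\mathbf e_j$.

The $R'$-cell of $p_l$ is an integral polytope of dimension $n-1$ that is normal to a vector of $R'$. For $l\le L$, compute a set $Z_l$ of $n$ affinely independent vertices of this cell, and put $Z_{L+1}=Z_1+\mathbf e_j$. The set $Z_l\cup Z_{l+1}$ lies in the $R'$-cell of $(p_l+p_{l+1})/2$. Hence every vector of $R'$ takes at most two values on it.

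Apply Lemma 6 to all triples in $Z_l\cup Z_{l+1}$, for all $l$ and $j$. Any vector found lies in $R\setminus R'$.

Suppose that none is found, but that some $s\in R\setminus R'$ exists. Since $s$ is primitive, it is parallel to no vector of $R'$, so it is not constant on any $Z_l$. It takes at most two values on $Z_l\cup Z_{l+1}$, and therefore it takes the same two values on $Z_l$ as on $Z_{l+1}$. Consequently it takes the same two values on $Z_1$ as on $Z_1+\mathbf e_j$, which forces $s_j=0$. This holds for every $j$, contradicting $s\ne0$. So $R=R'$, and we accept. $\square$

### 6.2 Optimization over mixed unimodular sets

**Theorem 5** *Let $(T,V)$ be mixed unimodular and let $h,d,c$ be rational. The problem $\min\{d\cdot x+c\cdot z:(x,z)\in S(h)\}$ can be solved in polynomial time. The number of arithmetic operations, including rounding to an integer, is polynomial in the encoding length of $(T,V)$ alone. The same holds for (1) with rational data, with a bound that is also polynomial in $N$.*

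*Proof* The extensive formulation has the same eliminant as one scenario, so it suffices to treat $S(h)$. Compute $\bar R$ by Theorem 4, and change coordinates so that it contains the unit vectors. We solve all linear programs by the algorithm of Tardos [28], whose operation count depends only on the constraint matrix.

If the linear relaxation is infeasible, we stop. If it is unbounded, the problem is unbounded or infeasible according to whether $K\neq\emptyset$ or $K=\emptyset$. Otherwise $c\in\mathcal C$, and we obtain a minimizer $x^\circ$ of $Q(x)=d\cdot x+Q_c(x)$ over $\mathbb R^n$.

*Step 1: proximity.* We adapt the argument of Cook et al. [9]. If the problem is feasible, let $\hat x$ be an integer optimum minimizing $\sum_{r\in\bar R}|r\cdot(\hat x-x^\circ)|$. Consider the pointed cone

$$\{g:\ r\cdot g\ge0\text{ for all }r\in\bar R\text{ with }r\cdot(\hat x-x^\circ)\ge0\}.$$

By total unimodularity, its extreme rays are spanned by $\{0,\pm1\}$ vectors. Write $\hat x-x^\circ=\sum_i\lambda_ig_i$ with at most $n$ such vectors and $\lambda_i\ge0$.

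Lemma 1 passes to the limit function $Q$. If some $\lambda_i\ge1$, it gives

$$Q(x^\circ+g_i)+Q(\hat x-g_i)\le Q(x^\circ)+Q(\hat x).$$

Then $\hat x-g_i$ is a closer integer optimum, a contradiction. Hence $\|\hat x-x^\circ\|_\infty<n$.

Translate by $\lfloor x^\circ\rfloor$ and append the constraints $x\in[-n,n]^n$. The eliminant remains inside $\bar R$. Compute $K$ for the new system, and report infeasibility if this system or $K$ is empty.

*Step 2: evaluation.* Let $\hat Q(x)=d\cdot x+\hat Q_c(x)$ on $K$. Given a rational $x\in K$, construct a full cell containing it and choose $\dim K+1$ affinely independent vertices of that cell. Evaluate $Q$ at these vertices by linear programming and interpolate. By Corollary 1, this gives $\hat Q(x)$ and a vector $\gamma$ with

$$\hat Q(w)\ge\hat Q(x)+\gamma\cdot(w-x)\qquad\text{for all }w\in K.$$

*Step 3: minimization.* We follow the approach of [15] to submodular minimization. Let $K^*$ be the set of minimizers of $\hat Q$. Every point in the support of an $\bar R$-rounding of a minimizer is a minimizer. So $K^*$ is a nonempty polytope with integer vertices in $[-n,n]^n$. Given a strong separation oracle, the ellipsoid method finds a point of such a polytope in oracle time polynomial in $n$ [15, Theorem 6.4.1].

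We answer a query $x\notin K$ by a violated constraint of $K$. For $x\in K$, we compute $\gamma$ and stop if $\gamma=0$. Otherwise we apply the preprocessing of Frank and Tardos [13]. It gives an integer vector $\gamma'$, of size polynomial in $n$ and the size of $x$, such that $\gamma'\cdot(v-x)$ and $\gamma\cdot(v-x)$ have the same sign for all integer $v\in[-n,n]^n$. Its operation count is independent of the size of $\gamma$. We return $\gamma'$.

If $x\in K\setminus K^*$, then $\gamma\cdot(v-x)<0$ at every vertex $v$ of $K^*$, so this answer is correct. Run the method up to its time bound. Either some query lies in $K^*$, or all answers are correct and the output lies in $K^*$. Hence the best point of $K$ encountered minimizes $\hat Q$. Compute an $\bar R$-rounding of it with at most $n+1$ points. Any of these points is an integer optimum, and one more linear program gives $z$. $\square$

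## 7 Conclusion

For a pure integer first stage and linear recourse, scenario-based cuts give the convex hull for all right-hand sides exactly when the eliminant is unimodular. This property can be tested in polynomial time, and it makes the resulting mixed integer programs solvable in polynomial time.

For mixed integer recourse, our characterization assumes that each block is mixed unimodular and concerns blockwise cuts. We do not claim that these conditions are necessary for an individual recourse matrix to have some partial convex hull. That classification is not settled here, nor is the existence of polynomial-size extended formulations for mixed unimodular sets.

## Appendix A: Proof of Lemma 6

We use standard matroid terminology [23]. Let $v_1,v_2,v_3$ be the three points, and put

$$b_1=T(v_2-v_3),\qquad b_2=T(v_3-v_1),\qquad b_3=T(v_1-v_2).$$

We seek a circuit $u$, in the sense of Definition 1, with $u\cdot b_i\ne0$ for $i=1,2,3$. It suffices to decide whether one exists. Indeed, deleting a row of $(T,V)$ keeps exactly the circuits that vanish in that row. Deleting rows for as long as the answer stays positive therefore leaves the support of such a circuit.

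Let the rows of $B$ be a basis of $\{u:V^\top u=0\}$, and put $t_i=Bb_i$, so that $t_1+t_2+t_3=0$. A vector $u=B^\top\varphi$ is a circuit exactly when $\varphi^\perp$ is a hyperplane spanned by columns of $B$. Moreover, $u\cdot b_i=\varphi\cdot t_i$.

If some $t_i$ is zero, the answer is no. If the $t_i$ are nonzero and parallel, the answer is yes, since the circuits span the row space of $B$. Otherwise $\Delta=\{t_1,t_2,t_3\}$ is a triangle of the column matroid $\mathcal M$ of $[B\ t_1\ t_2\ t_3]$. The question is then whether some hyperplane of $\mathcal M$ avoids $\Delta$, or equivalently whether some cocircuit contains $\Delta$.

**Reduction to a 3-connected matroid.** We may replace $\mathcal M$ by its connected component containing $\Delta$. If $\mathcal M$ is connected but not 3-connected, find a 2-separation $(X,Y)$ in polynomial time [6], labeled so that $|X\cap\Delta|\le1$.

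- Suppose that $X\cap\Delta=\{t_i\}$ and $|X|=2$. Then $X$ is a parallel pair or a cocircuit. A cocircuit cannot meet $\Delta$ in exactly one element, so $X$ is a parallel pair. Deleting its other element preserves the answer.
- Suppose that $X\cap\Delta=\{t_i\}$ and $|X|\ge3$. Since $Y$ spans $t_i$, moving $t_i$ to $Y$ gives a 2-separation with $X\cap\Delta=\emptyset$.
- Suppose that $X\cap\Delta=\emptyset$. Then $\mathcal M$ is a 2-sum of matroids $\mathcal M_X$ and $\mathcal M_Y$ along a new element $e$. The cocircuits of $\mathcal M$ that meet $Y$ are of two kinds: those of $\mathcal M_Y$ that avoid $e$, and the sets $(C_X\cup C_Y)\setminus\{e\}$, where $C_X$ and $C_Y$ are cocircuits of the two parts containing $e$. Such a $C_X$ exists because $e$ is not a loop. So we may replace $\mathcal M$ by $\mathcal M_Y$.

Each replacement is a proper minor of the current matroid, and it can be represented by the corresponding minor of the original matrix. After polynomially many operations on numbers of polynomial size, $\mathcal M$ is 3-connected.

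**The 3-connected case.** We claim that the answer is yes exactly when $\mathcal M$ is not binary. In a binary matroid, a cocircuit meets a triangle in an even number of elements, so the answer is no.

If $\mathcal M$ is not binary, we use a theorem of Seymour [27]: any two elements of a 3-connected nonbinary matroid belong to a minor isomorphic to $U_{2,4}$. Hence there is a rank-two contraction $\mathcal M/A$ that has at least four rank-one flats and in which $t_1$ and $t_2$ are independent. This independence implies that $t_3$ is neither in $A$ nor a loop of $\mathcal M/A$. So $\Delta$ meets at most three of these flats. The union of $A$ with a fourth is a hyperplane of $\mathcal M$ avoiding $\Delta$.

Finally, a matroid represented over $\mathbb Q$ is binary exactly when it is regular, and its representation is then unique up to row operations and scaling [23, Chap. 6]. Bring the matrix to the form $[I\ H]$. Scale the rows and columns of $H$ so that the entries on a spanning forest of its support graph equal 1. The matroid is binary exactly when the scaled matrix is TU, which can be tested in polynomial time [25, 26]. $\square$
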